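# BERNOULLI BANDITS WITH SEVERAL PULLS PER STAGE AND DISCOUNT FACTOR NEAR ONE

Claude

*Autonomous unpublished manuscript*

At each stage $m$ of $n$ Bernoulli arms are pulled, and successes are discounted by a factor $\beta$. The success probabilities are independent, with a common density that is bounded above and is at least a positive multiple of a power of $z(1-z)$. When $m=1$ an index rule is optimal, and Kelly showed that for regularly varying priors it tends to the least failures rule as $\beta\to1$. We show that both statements fail when $2\le m<n$, and find what replaces them.

For $\beta$ near one, every rule that ranks the arms by a function of their own successes and failures, with ties broken in a fixed order, falls short of the optimal reward by at least a constant multiple of $\log(1/(1-\beta))$. This holds even if the function is tuned to $\beta$, and the Gittins index attains this order. Every limit of optimal policies is a *least neglect rule*: it minimizes the expected total amount by which the parameters of idle arms exceed the $m$th largest parameter. Such a rule eventually pulls the $m-1$ best arms at every stage, and shares its last pull among all the other arms in explicit proportions.

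*Key words and phrases.* Multi-armed bandit, multiple plays, Gittins index, limit rule, least failures rule, ranking and selection.

## 1. Introduction

There are $n$ Bernoulli arms whose parameters $\theta_1,\dots,\theta_n$ are independent with common density $\varphi$. We assume that, for some integer $\alpha\ge0$ and some constant $C$,

$$C^{-1}[z(1-z)]^\alpha\le\varphi(z)\le C,\qquad 0<z<1. \tag{1}$$

Every bounded Beta density qualifies. At each stage $t=0,1,\dots$ a set $a_t$ of $m$ distinct arms is pulled and the other arms are idle. A success at stage $t$ is worth $\beta^t$.

For $m=1$ it is optimal to pull an arm with the largest Gittins index (Gittins, 1979). Kelly (1981) proved, under a regular variation condition, that as $\beta\to1$ this policy tends to the rule that prefers fewer failures and, among arms with equally many, more successes. We ask how much of this survives when $2\le m<n$.

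Our first result is that the smallest loss achievable by any index rule has exact order $\log(1/(1-\beta))$ (Theorems 3.1 and 3.3). Our second identifies the limits of optimal policies. Let $\theta_{(1)}\ge\dots\ge\theta_{(n)}$ be the ordered parameters, put $\mu=\theta_{(m)}$, and define the *neglect* of a set $a$ of arms by

$$\omega(\theta,a)=\sum_{i\notin a}(\theta_i-\mu)^+. \tag{2}$$

The undiscounted sum $E\sum_t\omega(\theta,a_t)$ can be made finite, and every limit of optimal policies minimizes it (Theorem 4.3).

No index theorem is available for $m\ge2$, and the proofs rest instead on estimates of the value of a free observation. These are introduced in Section 2. The bounds for index rules are proved in Section 3, and the limit rule is obtained in Section 4.

Section 4 also describes the long run behaviour of the limit rule (Theorem 4.8). Kelly's rule divides its single pull among all the arms for ever. When $m\ge2$, all but one of the pulls settle on the best arms. The last is spent confirming that they are the best, in the proportions familiar from ranking and selection (Glynn and Juneja, 2004; Russo, 2020).

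It is known that pulling the $m$ arms with the largest Gittins indices need not be optimal; Pandelis and Teneketzis (1999) give a sufficient condition for optimality. For a class of finite-state arms, Glazebrook and Wilkinson (2000) used indices to design policies whose loss tends to zero as $\beta\to1$ and whose limits are average-overtaking optimal. Here the loss of every index rule is unbounded, and the limit rule is not even average reward optimal.

The undiscounted problem with several pulls has been studied through the leading term of the regret at fixed $\theta$. Anantharam, Varaiya and Walrand (1987) found the best possible term. Komiyama, Honda and Nakagawa (2015) and Luedtke, Kaufmann and Chambaz (2019) attained it with simple algorithms. Komiyama, Honda and Nakagawa stress that an efficient rule must seldom displace one of the $m-1$ best arms, and (2) is the cost of such displacements. These results concern asymptotically efficient rules, and do not identify the actions of an exactly optimal policy.

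## 2. Free observations

Assume from now on that $2\le m<n$, that (1) holds and that $\frac12\le\beta<1$. Write

$$h=1-\beta,\qquad L=\lceil\log(1/h)\rceil,\qquad \mathrm{kl}(z,u)=z\log\frac zu+(1-z)\log\frac{1-z}{1-u}.$$

The letters $c,C$ denote positive constants that do not depend on $\beta$ and may change from line to line.

A state $x=(s_1,f_1,\dots,s_n,f_n)$ records the successes and failures on each arm. Put $N_i=s_i+f_i$ and $\hat\theta_i=s_i/N_i$, and let $P_x,E_x$ refer to the posterior, under which the parameters are independent. The state at stage $t$ is $x_t$, with counts $N_i(t)$. The initial state is $0$ unless another is named. Policies may be randomized and may depend on the history. We regard the sequence of rewards of each arm as drawn in advance.

An *action* is a set of $m$ arms. For $k\in\mathbb Z_+^n$ let $x+k$ be the random state reached from $x$ after $k_i$ more observations on each arm $i$. Sets of arms are identified with their indicator vectors, and $e_i$ is the $i$th unit vector. The regret of an action is

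$$r(\theta,a)=\sum_{k\le m}\theta_{(k)}-\sum_{i\in a}\theta_i=\omega(\theta,a)+\sum_{i\in a}(\mu-\theta_i)^+. \tag{3}$$

Let $r(x,a)$, $\omega(x,a)$, $p_i(x)$ and $q_i(x)$ be the posterior means of $r(\theta,a)$, $\omega(\theta,a)$, $(\theta_i-\mu)^+$ and $(\mu-\theta_i)^+$. Each is a martingale as observations accumulate.

For an arm with $N=s+f\ge1$, the inequality $\binom Ns\hat\theta^s(1-\hat\theta)^f\le1$ gives

$$\int_0^1u^{s+\alpha}(1-u)^{f+\alpha}\,du\ge(N+2\alpha+1)^{-2\alpha-1}\hat\theta^s(1-\hat\theta)^f.$$

Hence the posterior density $\varphi_i$ of $\theta_i$ satisfies

$$\varphi(u)e^{-N_i\mathrm{kl}(\hat\theta_i,u)}\le\varphi_i(u)\le CN_i^{2\alpha+1}e^{-N_i\mathrm{kl}(\hat\theta_i,u)}. \tag{4}$$

By Pinsker's inequality,

$$P_x(|\theta_i-\hat\theta_i|\ge v)\le CN_i^{2\alpha+1}e^{-2N_iv^2}\le C_ve^{-N_iv^2}. \tag{5}$$

Maximizing reward is the same as minimizing the regret $E_x\sum_t\beta^tr(\theta,a_t)$. Let $\rho_\beta(x)$ be the minimum. The *loss* $\ell_\beta(\pi)$ of a policy is the amount by which its expected discounted reward falls short of the optimum. Define the value of $k$ free observations by

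$$g_\beta(x,k)=\rho_\beta(x)-E\rho_\beta(x+k).$$

It is non-negative, since observations can be ignored. The disadvantage of an action is

$$A_\beta(x,a)=r(x,a)+\beta E\rho_\beta(x+a)-\rho_\beta(x)=r(x,a)-h\rho_\beta(x)-\beta g_\beta(x,a). \tag{6}$$

The optimality equation says that $A_\beta\ge0$, with equality exactly for optimal actions. Telescoping gives $\ell_\beta(\pi)=E\sum_t\beta^tA_\beta(x_t,a_t)$. We also have

$$g_\beta(x,k+k')=g_\beta(x,k)+Eg_\beta(x+k,k'), \tag{7}$$

$$\beta g_\beta(x,a)\le r(x,a)\le m. \tag{8}$$

Thus $g_\beta(x,k)$ is non-decreasing in $k$ and is at most $2m\sum_ik_i$.

**LEMMA 2.1.** *There are numbers $\varepsilon_K\to0$, not depending on $\beta$, with the following property. If all the counts of $x$ are at least $K$, then $h\rho_\beta(x)\le\varepsilon_K$ and $\beta g_\beta(x,e_i)\le q_i(x)+\varepsilon_K$ for every $i$. Moreover, for every action $a$ and every $j\in a$,*

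$$A_\beta(x,a)\ge\omega(x,a)+q_j(x)-\beta g_\beta(x,e_j)-m\varepsilon_K. \tag{9}$$

PROOF. By (5), $E_x\max_i|\theta_i-\hat\theta_i|\to0$ uniformly over such states as $K\to\infty$. All the functions in (3) are Lipschitz in $\theta$.

Rank the arms by $\hat\theta$, and let $a^*$ consist of the first $m$. Using $a^*$ for ever shows that $h\rho_\beta(x)\le r(x,a^*)$, and $r(\hat\theta,a^*)=0$. This gives the first bound.

Let $b=a^*$ if $i\in a^*$, and otherwise let $b$ consist of $i$ and the first $m-1$ arms. Then $\beta g_\beta(x,e_i)\le r(x,b)$ by (8), and $r(\hat\theta,b)=(\hat\theta_{(m)}-\hat\theta_i)^+$. This gives the second bound.

Finally, use (7) to split $g_\beta(x,a)$ into $m$ single observations, beginning with arm $j$. Apply the second bound to the other $m-1$ terms and substitute in (6). □

**LEMMA 2.2.** *Let $\pi$ be a policy with any initial state $x$. Make $K$ extra observations on each arm at the outset, let $\pi$ ignore them, and let $y_t$ be the state at stage $t$ with these observations included. Then*

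$$E\sum_t\beta^tA_\beta(y_t,a_t)\le\ell_\beta(\pi)+CK, \tag{10}$$

*and for every $T$*

$$E\sum_{t<T}\beta^t\omega(\theta,a_t)\le\ell_\beta(\pi)+CK+CT\varepsilon_K. \tag{11}$$

*Also $h\rho_\beta(x)\to0$ as $\beta\to1$.*

PROOF. The regret of $\pi$ equals both $\rho_\beta(x)+\ell_\beta(\pi)$ and $E\rho_\beta(y_0)+E\sum_t\beta^tA_\beta(y_t,a_t)$. Since $\rho_\beta(x)-E\rho_\beta(y_0)\le CK$, we obtain (10). Lemma 2.1 gives $A_\beta(y_t,a)\ge\omega(y_t,a)-(m+1)\varepsilon_K$, and hence (11). Finally $h\rho_\beta(x)\le CKh+\varepsilon_K$ for every $K$. □

The next bound is a standard upper confidence argument; compare Lai (1987) and Auer, Cesa-Bianchi and Fischer (2002).

**LEMMA 2.3.** $\rho_\beta(0)\le CL^2$.

PROOF. Pull the $m$ arms with the largest values of $\hat\theta_i+(2L/N_i)^{1/2}$, read as $\infty$ when $N_i=0$. Stages after $h^{-2}$ contribute at most $C$ to the regret. By Hoeffding's inequality, outside an event of probability $Ch^2$, the mean of the first $k$ rewards of each arm is within $(2L/k)^{1/2}$ of its parameter for all $1\le k\le h^{-2}$.

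Suppose this is so, and put $\xi=\theta_{(m)}-\theta_{(m+1)}$. At each stage, pair each pulled arm $j$ outside the $m$ best with a different idle arm $i$ among them. Then $\xi\le\theta_i-\theta_j\le2(2L/N_j)^{1/2}$. Summing over $j$ and over the possible values of $N_j$ bounds the regret by $C\min(L/\xi,\,L^{1/2}/h)$. Since $P(\xi\le v)\le Cv$, this has expectation at most $CL^2$. □

## 3. Asymptotic bounds for index rules

An *index rule* is specified by a real function $\iota(s,f)$, which may depend on $\beta,m,n$ and $\varphi$. The rule pulls the $m$ arms with the largest values of $\iota(s_i,f_i)$, breaking ties in favour of lower numbered arms. Thus arms are ranked lexicographically by their *priorities* $(\iota(s_i,f_i),-i)$.

Idle arms keep their priorities, so the highest priority among the idle arms cannot increase with time. This gives the following property.

**(P)** *An arm that is idle at stage $t$ has a priority below every priority with which any arm was pulled at stages $0,\dots,t$.*

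The *Gittins rule* takes for $\iota$ the index

$$\nu_\beta=\sup_{\tau>0}\frac{E\sum_{k<\tau}\beta^kR(k)}{E\sum_{k<\tau}\beta^k},$$

where $R(0),R(1),\dots$ are the future rewards of the arm and $\tau$ ranges over their stopping times.

**THEOREM 3.1.** *If $2\le m<n$ and (1) holds, the loss of the Gittins rule is at most $CL$.*

PROOF. We use the prevailing charges of Weber (1992). Let $\nu_i(k)$ be the index of arm $i$ after $k$ pulls, let $R_i(k)$ be its next reward, and call $\gamma_i(k)=\min_{l\le k}\nu_i(l)$ its *charge*. Weber's result for a single arm is that

$$E\sum_{k<\tau}\beta^k[R_i(k)-\gamma_i(k)]\le0$$

for every stopping time $\tau$, with equality if $\nu_i(\tau)=\gamma_i(\tau)$ whenever $\tau<\infty$.

Take any policy, and condition on its randomization and on the rewards of the arms other than $i$. The stage $t_k$ of pull $k+1$ of arm $i$ is then determined by the first $k$ rewards of that arm, and $\beta^{t_k-k}$ is non-increasing in $k$. Hence $\sum_k\beta^{t_k}[R_i(k)-\gamma_i(k)]$ is a mixture of stopped sums of the above form. So the expected discounted reward of a policy is at most its expected discounted charge. Equality holds if no arm is ever idle while its index exceeds its charge.

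By (P) the Gittins rule meets this condition, and it always pulls $m$ arms with the largest current charges. Let $\lambda_t$ be the $m$th largest charge at stage $t$ under this rule. All charges that the rule has paid before stage $t$ are at least $\lambda_t$.

Any other policy also makes $mt$ pulls before stage $t$, at most $t$ of them on each arm. Subtracting $\lambda_t$ from every charge, we see that its undiscounted total charge before stage $t$ exceeds that of the Gittins rule by at most

$$Y_t=\sum_i(t-N_i(t))\,(\gamma_i(N_i(t))-\lambda_t)^+,$$

where the counts refer to the Gittins rule. The loss is therefore at most $\sum_{t\ge1}h\beta^{t-1}EY_t$. Since $Y_t\le nt$, it suffices to prove that $EY_t\le CL$ for $1\le t\le h^{-2}$.

The definition of the index gives $E\theta\le\nu_\beta\le\lambda+h^{-1}E(\theta-\lambda)^+$ for every $\lambda$, the expectations being posterior. With (5) this shows that $|\nu_\beta-\hat\theta|\le C(L/N)^{1/2}$ for $1\le N\le h^{-2}$. By Hoeffding's inequality there is thus a function $\zeta(k)=C(L/k)^{1/2}$ such that

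$$|\nu_i(k)-\theta_i|\le\zeta(k+1)\qquad\text{for all } i \text{ and } 0\le k\le h^{-2}, \tag{12}$$

outside an event of probability $Ch^2$. That event contributes at most $C$ to $EY_t$, so assume (12).

Consider a non-zero term $Q(u-\lambda_t)$ of $Y_t$, where $Q=t-N_i(t)$ and $u=\gamma_i(N_i(t))$. Let $S$ be the set of arms whose charges at stage $t$ are at most $\lambda_t$. At most $m-1$ arms lie outside $S$, and $i$ is one of them. So at each of the $Q$ stages when $i$ was idle, two members of $S$ were pulled with charges at least $u$.

Some two arms $j,l\in S$ have therefore each been pulled at least $Q/n^2$ times with charge at least $u$. The index of each afterwards fell to $\lambda_t$ or below. By (12),

$$u-n\zeta(Q)\le\theta_j,\theta_l\le\lambda_t+n\zeta(Q). \tag{13}$$

In particular the term is at most $C(LQ)^{1/2}$. There are three cases.

If $Q<2L$, the term is at most $2L$.

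If $Q>t/2$, the term is at most $C(Lt)^{1/2}$, and by (13) two parameters differ by at most $C(L/t)^{1/2}$. That event has probability at most $C(L/t)^{1/2}$, so this case contributes at most $CL$ to the expectation.

If $2L\le Q\le t/2$, then $N_i(t)\ge Q$, and (12) gives $u-2\zeta(Q)\le\gamma_i(t)\le u$. Thus $\theta_j$ and $\theta_l$ are both within $C\zeta(Q)$ of $\gamma_i(t)$. Now $\gamma_i(t)$ is a function of the first $t$ rewards of arm $i$, and so is independent of the other parameters. Hence this case occurs with $2^k\le Q<2^{k+1}$ with probability at most $CL2^{-k}$. Its contribution is at most

$$C\sum_{k:\,2^k\ge L}(L2^k)^{1/2}L2^{-k}\le CL.\qquad\square$$

For the lower bound we first show that any policy with loss $o(L)$ must neglect little, and must sample inferior arms by almost exactly the right amount.

**LEMMA 3.2.** *Suppose that $\ell_\beta(\pi_\beta)=o(L)$ along a sequence $\beta\to1$, and let $T=\lceil1/h\rceil$. Under $\pi_\beta$ the following hold in probability.*

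(i) *For each fixed $K_0$, $\;L^{-1}\sum_{t<K_0L}\omega(\theta,a_t)\to0$.*

(ii) *The action is the set of the $m$ best arms at all but $o(T)$ of the first $3T$ stages.*

(iii) *On the event $\{\theta_j<\mu\}$, both $N_j(T)/L$ and $N_j(3T)/L$ tend to $1/\mathrm{kl}(\theta_j,\mu)$.*

PROOF. Part (i) is (11) with $K=\lceil L^{1/2}\rceil$. By Lemma 2.3 the regret of $\pi_\beta$ is $O(L^2)$. Since $\beta^{3T}\ge c$ and $\theta_{(m)}>\theta_{(m+1)}$ almost surely, (ii) follows.

The lower bound in (iii) uses the change of measure of Lai and Robbins (1985). It suffices to treat subsequences along which $\sum1/L<\infty$. Then, for almost every $\theta$, the regret conditional on $\theta$ is eventually at most $L^3$.

Suppose $\theta_j<\mu$, let $0<\varepsilon<1$, and put $k=\lfloor(1-\varepsilon)L/\mathrm{kl}(\theta_j,\mu)\rfloor$. Form $\theta'$ by replacing $\theta_j$ with a number $u>\mu$ satisfying

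$$(1-\varepsilon)\,\mathrm{kl}(\theta_j,u)<(1-\varepsilon/2)\,\mathrm{kl}(\theta_j,\mu).$$

By Fubini's theorem, for almost every $\theta$ we can choose $u$ so that the bound $L^3$ also holds at $\theta'$. Under $\theta'$ each stage at which $j$ is idle has regret at least $u-\mu$. Hence $P_{\theta'}(N_j(T)\le k)=O(hL^3)$.

This event involves only the first $k$ rewards of arm $j$. Under $\theta$ their log likelihood ratio is at most $(1-\varepsilon/2)L$ with probability tending to one. Therefore

$$P_\theta(N_j(T)\le k)\le e^{(1-\varepsilon/2)L}O(hL^3)+o(1)\to0.$$

For the upper bound, let $y=y_\beta$ be any states whose counts are all at least $L^{1/2}$ and for which $\hat\theta\to z$, where $z$ has distinct coordinates in $(0,1)$. Suppose that $z_j<z_{(m)}$ and $N_j\,\mathrm{kl}(z_j,z_{(m)})\ge(1+\varepsilon)L$. We claim that

$$g_\beta(y,e_j)\to0. \tag{14}$$

Let $b$ be the set of the $m$ best arms for $z$, and let $y'=y+L^2b$. By (7) and (8),

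$$g_\beta(y,e_j)\le2L^2r(y,b)+Eg_\beta(y',e_j).$$

The first term tends to zero by (5). For the second we use the inequality

$$g_\beta(y',e_j)\le h^{-1}\sum_{i\in b}P_{y'}(\theta_j>\theta_i). \tag{15}$$

To prove it, draw an independent copy $\theta_j'$ from the posterior of $\theta_j$. Run an optimal policy for $y'+e_j$, simulating all observations on arm $j$ from $\theta_j'$. When the policy calls for $j$, pull an idle member of $b$ in its place and ignore the outcome. This needs no free observation, and it forfeits at most $\sum_{i\in b}E_{y'}(\theta_j'-\theta_i)^+$ per stage. So (15) holds.

If $v>0$ is small enough, (4) gives $P_{y'}(\theta_j\ge z_{(m)}-2v)=o(h)$. With probability tending to one, every $i\in b$ has $\hat\theta_i\ge z_{(m)}-v$ at $y'$. In that case (5) gives $P_{y'}(\theta_i\le z_{(m)}-2v)=o(h)$, since $N_i\ge L^2$. As $g_\beta(y',e_j)\le2m$, (14) follows.

By (9) and (14), $\liminf A_\beta(y,a)\ge z_{(m)}-z_j$ for every action $a$ containing $j$. Now use Lemma 2.2 with $K=\lceil L^{1/2}\rceil$. Given $\theta$, the strong law shows that $\hat\theta(y_t)\to\theta$ in probability, uniformly in $t$. So, with probability tending to one, each pull of $j$ beyond the first $\lceil(1+\varepsilon)L/\mathrm{kl}(\theta_j,\mu)\rceil$ has $A_\beta(y_t,a_t)\ge(\mu-\theta_j)/2$. By (10), the number of such pulls before stage $3T$ is $o(L)$ in probability. □

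**THEOREM 3.3.** *If $2\le m<n$ and (1) holds, there exist $c>0$ and $B<1$ such that, for all $\beta\in(B,1)$ and every index rule $\pi$,*

$$\ell_\beta(\pi)\ge c\log\frac1{1-\beta}.$$

PROOF. Otherwise there is a sequence of index rules to which Lemma 3.2 applies. We show that (ii) and (iii) force the index to decline with the number of pulls in a way that contradicts (i).

For $k=1,\dots,4n$ let $u_k>\frac12$ solve $1/\mathrm{kl}(\frac12,u_k)=k+\frac12$. Choose an open interval $U_0$ about $\frac12$, and open intervals $U_k$ about $u_k$ lying to the right of $U_0$, so that

$$k+\tfrac13<1/\mathrm{kl}(z,u)<k+\tfrac23,\qquad z\in U_0,\ u\in U_k.$$

Let $M_i(l)$ be the least index of arm $i$ after $0,1,\dots,l$ pulls. Let $M$ denote this process for an arm whose parameter is conditioned to lie in $U_0$. Independently of $M$, let $Z_k$ be the minimum of $M_i(T)$ over $m$ independent arms whose parameters are conditioned to lie in $U_k$. We claim that

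$$P\big(M(kL)>Z_k>M((k+1)L)\big)\to1. \tag{16}$$

The conclusions of Lemma 3.2 persist under conditioning on a fixed set of parameters with positive probability.

First condition on arms $1,\dots,m$ having parameters in $U_k$ and the others in $U_0$. By (iii), $N_n(T)>kL$ with probability tending to one. Whenever arm $n$ is pulled before stage $T$, one of the first $m$ arms is idle. That arm has index at least $Z_k$ and would win a tie. Hence $M_n(kL)>Z_k$.

Next condition on the last $m$ arms having parameters in $U_k$ and the others in $U_0$. By (ii), with probability tending to one, each of the last $m$ arms is pulled more than $T$ times before stage $2T$. One of them has then been pulled with index $Z_k$. Suppose that also $M_1((k+1)L)\ge Z_k$. Arm 1 wins ties, so by (P) it cannot be idle from stage $2T$ onwards until it has been pulled more than $(k+1)L$ times. Thus $N_1(3T)\ge(k+1)L$, and by (iii) the probability of this tends to zero. This proves (16).

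Finally condition on all the parameters lying in $U_0$. Comparison with independent copies of the $Z_k$ shows that, with probability tending to one,

$$M_j(kL)>M_i((k+1)L)\qquad\text{for all } i,j \text{ and } 1\le k\le4n.$$

Suppose this holds and that arm $j$ is idle at a stage $t<4nL$. Take the least $k\ge1$ with $N_j(t)\le kL$. The index of $j$ is at least $M_j(kL)$, so (P) gives

$$N_i(t)\le(k+1)L\le N_j(t)+2L\qquad\text{for every } i.$$

Some arm $j$ is idle at $4L$ or more of the first $4nL$ stages. Applying the inequality at the last of these shows that every arm is idle at $2L-1$ or more of the first $4nL$ stages. In particular the best arm is, so

$$\sum_{t<4nL}\omega(\theta,a_t)\ge L(\theta_{(1)}-\theta_{(m)}).$$

Since $m\ge2$, this contradicts (i). □

**REMARK 3.4.** The index in Theorem 3.3 is arbitrary, but it is common to the arms and is a function of an arm's own record. The theorem does not cover scores that are randomized or that depend on the stage $t$, such as those of Komiyama, Honda and Nakagawa (2015) or Luedtke, Kaufmann and Chambaz (2019).

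## 4. The least neglect rule

Define

$$J(x)=\inf_\pi E_x\sum_{t=0}^\infty\omega(\theta,a_t).$$

We first show that $J$ is finite, using forced sampling in the manner of Robbins (1952). Put $\delta=\theta_{(m-1)}-\theta_{(m)}$, $\Delta=\theta_{(m-1)}-\theta_{(m+1)}$ and

$$H_k(\theta)=\sum_{l\ge k}\left[2^l\exp(-16^l\delta^2/2)+2^{5l/2}\exp(-8^l\Delta^2/2)\right].$$

**LEMMA 4.1.** *For each action $a$ and integer $k\ge0$ there is a policy whose expected total neglect, given $\theta$, is at most*

$$C16^k\omega(\theta,a)+CH_k(\theta). \tag{17}$$

*Consequently $J(x)<\infty$ for every $x$.*

PROOF. The policy works in rounds $l=k,k+1,\dots$. Round $l$ starts from an action $a^l$, with $a^k=a$, and has two parts. First use $a^l$ for $16^l$ stages and drop a member with the fewest successes in those stages, leaving a set $D$. Then, for each $j\notin D$, use $D\cup\{j\}$ for $8^l$ stages. Let $a^{l+1}$ consist of the $m$ arms with the most successes in their first $8^l$ pulls of this second part.

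The neglect in round $l$ is at most $C16^l\omega(\theta,a^l)+n8^l(\theta_{i}-\mu)^+$, where $i$ is the dropped arm.

Consider an arm with parameter $\mu+v$, where $v>0$, so that $v\ge\delta$. Since $a^l$ contains an arm with parameter at most $\mu$, Hoeffding's inequality shows that our arm is dropped with probability at most $\exp(-16^lv^2)$. Similarly, it is omitted from $a^{l+1}$ with probability at most $n\exp(-8^lv'^2)$, where $v'=\mu+v-\theta_{(m+1)}\ge\max(v,\Delta)$. Now use $ve^{-Mv^2}\le M^{-1/2}e^{-Mv^2/2}$ and sum over $l$ to obtain (17).

If $P(\delta\le v)\le\Lambda v$ and $P(\Delta\le v)\le\Lambda v^2$ for all $v\le v_0$, then integration gives

$$EH_k\le C\Lambda2^{-k/2}+C_{v_0}\exp(-8^kv_0^2/4). \tag{18}$$

The event $\delta\le v$ requires two parameters to lie within $v$ of each other, and $\Delta\le v$ requires three. Every posterior has a bounded density, so (18) applies and $J(x)<\infty$. □

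The function $J$ satisfies the optimality equation (Strauch, 1966). That is,

$$A_1(x,a)=\omega(x,a)+EJ(x+a)-J(x)$$

has minimum zero over $a$. A *least neglect rule* is a policy that uses only actions with $A_1(x,a)=0$. Iterating the equation shows that such a policy has expected total neglect $J(x)$.

**LEMMA 4.2.** *If $E_x\sum_{t<T}\omega(\theta,a_t)=o(T)$ under some policy, then that policy pulls every arm infinitely often, almost surely.*

PROOF. Fix $i$ and $K$. Let $\psi(v)$ be the least posterior mean of $(\theta_i-v)^+$ over the finitely many records of arm $i$ with $N_i\le K$. This function is decreasing and is positive for $v<1$.

Since $m\ge2$, we have $(\theta_i-\mu)^+\ge(\theta_i-\max_{l\ne i}\theta_l)^+$. By independence, $p_i(y)\ge E_y\psi(\theta_{(1)})$ at every state $y$ with $N_i\le K$. Hence, for $T>K$,

$$E_x\sum_{t<T}\omega(\theta,a_t)\ge(T-K)\,E_x\big[\psi(\theta_{(1)});\ \sup\nolimits_tN_i(t)\le K\big].$$

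The event on the right must therefore be null. □

The next proof compares two orders of making the same observations, a device used for two arms by Berry (1972).

**THEOREM 4.3.** *If $2\le m<n$ and (1) holds, then*

$$A_\beta(x,a)\to A_1(x,a)\qquad\text{as }\beta\to1$$

*for every state $x$ and action $a$. Thus for each $x$ there exists $B<1$ such that, for $\beta\in(B,1)$, every optimal action at $x$ has $A_1(x,a)=0$. In particular every pointwise limit of stationary optimal policies, along any sequence $\beta\to1$, is a least neglect rule.*

PROOF. Let $\pi_\beta$ be a deterministic stationary optimal policy. Any sequence $\beta\to1$ has a subsequence along which $g_\beta\to g$ and $\pi_\beta\to\pi$ pointwise. The limit $g$ satisfies (7). By (6) and Lemma 2.2, $A_\beta\to r-g$. Hence

$$g(x,a)\le r(x,a),\qquad\text{with equality if } a=\pi(x). \tag{19}$$

Letting $\beta\to1$ in (11) shows that the expected neglect of $\pi$ in $T$ stages is at most $CK+CT\varepsilon_K$ for every $K$. By Lemma 4.2, $\pi$ pulls every arm infinitely often.

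Define

$$d(x,k)=g(x,k)-\sum_ik_iq_i(x),$$

which also satisfies (7). We show that $d(x,e_j)\ge0$. For $a=\pi(x)$, (7) gives

$$g(x,e_j)+Eg(x+e_j,a)=g(x,a)+Eg(x+a,e_j).$$

By (19), $Eg(x+e_j,a)\le r(x,a)=g(x,a)$. Therefore $g(x,e_j)\ge Eg(x+a,e_j)$, and $d(x_t,e_j)$ is a bounded supermartingale under $\pi$.

At a stage when $\pi$ pulls $j$ and all counts are at least $K$, the limit of (9) gives $d(x_t,e_j)\ge-m\varepsilon_K$. There are infinitely many such stages for each $K$. So the supermartingale has a non-negative limit, and $d(x,e_j)\ge0$.

Thus $d(x,k)$ is non-negative and non-decreasing in $k$. By (3) and (19), $d(x,a)\le\omega(x,a)$, with equality if $a=\pi(x)$. Put $W(x)=\sup_kd(x,k)$. Monotone convergence in (7) gives

$$W(x)=d(x,k)+EW(x+k). \tag{20}$$

Iterating this with $k=\pi(x)$ shows that $W(x)$ is at least the total neglect of $\pi$. So $W\ge J$.

Conversely, run a least neglect rule from $x$. Fix $k$, and let $k^t=(k-\sum_{s<t}a_s)^+$, taken coordinatewise. Monotonicity and (7) give

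$$d(x_t,k^t)\le\omega(x_t,a_t)+E[\,d(x_{t+1},k^{t+1})\mid x_0,a_0,\dots,x_t,a_t\,].$$

By Lemma 4.2, $k^t=0$ eventually, so $Ed(x_t,k^t)\to0$ by bounded convergence. Summing over $t$ gives $d(x,k)\le J(x)$.

Hence $W=J$, and (20) becomes

$$d(x,k)=J(x)-EJ(x+k). \tag{21}$$

The limit of $A_\beta$ is therefore $\omega-d=A_1$, whatever the subsequence. □

From now on $d$ is given by (21).

**LEMMA 4.4.** *Suppose that $A_1(x,a)=0$.*

(i) *If $l\in a$ and $i\notin a$, then $p_i(x)\le p_l(x)+Ed(x+(a\setminus\{l\}),e_l)$.*

(ii) *If $D$ is a set of $m-1$ arms, $i\in D$ and $p_i(x)>\omega(x,D)$, then $i\in a$.*

PROOF. Let $b$ be $a$ with $l$ replaced by $i$. Part (i) follows from $A_1(x,a)\le A_1(x,b)$ and $EJ(x+b)\le EJ(x+(a\setminus\{l\}))$.

For (ii), suppose $i\notin a$ and choose $l\in a\setminus D$. At any state $y$,

$$d(y,e_l)\le d(y,D\cup\{l\})\le\omega(y,D\cup\{l\}).$$

So (i) gives $p_i(x)\le p_l(x)+\omega(x,D\cup\{l\})=\omega(x,D)$, a contradiction. □

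**REMARK 4.5.** Take $n=3$, $m=2$ and the uniform prior. By Lemmas 4.1 and 4.3 of Kelly (1981), the Gittins rule tends to the rule that pulls the two arms with the fewest failures, preferring more successes in a tie. Suppose arm 1 gives two successes and then fails, while the others always fail. After six stages that rule is in the state $x=(2,4,0,3,0,3)$, and it leaves arm 1 idle. But

$$p_1(x)-\omega(x,\{1\})\ge E_x\theta_1-E_x\max(\theta_2,\theta_3)=\tfrac38-\tfrac{13}{45}>0.$$

So for all $\beta$ near one, every optimal action at $x$ includes arm 1.

We turn to the long run behaviour of a least neglect rule. In the next two lemmas $x$ runs through a sequence of states along which

$$N=\min_iN_i\to\infty,\qquad\hat\theta\to z,\qquad N_i/N\to\sigma_i\in[1,\infty].$$

We suppose that $1>z_1>\dots>z_n>0$ and $\sigma_1=\dots=\sigma_{m-1}=\max_i\sigma_i$. Let $D=\{1,\dots,m-1\}$. With the convention $\infty\cdot0=0$, put

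$$I(\theta)=\sum_i\sigma_i\,\mathrm{kl}(z_i,\theta_i),\qquad\Gamma(\theta)=\min_{i\in D}\theta_i-\max_{j\notin D}\theta_j.$$

For $j\ge m$ define

$$I_j=\inf\{I(\theta):\theta_j\ge\min\nolimits_{i\in D}\theta_i\}=\inf_u\,[\sigma_1\mathrm{kl}(z_{m-1},u)+\sigma_j\mathrm{kl}(z_j,u)].$$

The two forms agree because $\mathrm{kl}$ increases as its arguments move apart. Let $I_*=\min_jI_j$. This is the infimum of $I$ over $\{\Gamma\le0\}$, and it is finite because $\sigma_j=1$ for some $j\ge m$. Call a quantity *negligible* if it is $O(e^{-N(I_*+c)})$ for some $c>0$.

By (4), if $u\ne z_i$ and $M<\sigma_i\mathrm{kl}(z_i,u)$, then eventually

$$\varphi_i\le e^{-NM}\quad\text{on a fixed neighbourhood of } u. \tag{22}$$

Combine this with the lower bound in (4), with (5) for coordinates equal to $z_i$, and with compactness of $[0,1]^n$. We obtain the large deviation bounds for the lower semicontinuous function $I$: the upper limit of $N^{-1}\log P_x(\Theta)$ is at most $-\inf_\Theta I$ for closed $\Theta$, and the lower limit is at least $-\inf_\Theta I$ for open $\Theta$.

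**LEMMA 4.6.** *Along such a sequence,*

$$\omega(x,D)=e^{-NI_*+o(N)},\qquad J(x)\le e^{-NI_*+o(N)},$$

*and $E_xH_k\le2^{-k/2}e^{-NI_*+o(N)}$ uniformly over $k$ with $2^k\ge N$.*

PROOF. The upper bound on $\omega(x,D)$ follows from $\omega(x,D)\le nP_x(\Gamma\le0)$.

For the lower bound choose $j$ with $I_j=I_*$; then $\sigma_j<\infty$. Take $u$ nearly attaining the infimum that defines $I_j$, and different from $z_l$ for every $l\ne m-1$. Let $\theta_{m-1}=u$, let $\theta_j$ be slightly larger, and let the other coordinates agree with $z$. This point has distinct coordinates and $\Gamma<0$, so $\omega(\cdot,D)$ is bounded away from zero near it. Its value of $I$ is arbitrarily near $I_*$. The bound for open sets now applies.

Next fix $\varepsilon>0$. Each point $u$ of the compact set $\{\delta=0\}$ has $\Gamma(u)\le0$, and so $I(u)\ge I_*$. Surround $u$ by a box on which (22) holds for every coordinate with $u_i\ne z_i$, with exponents summing to at least $I_*-\varepsilon$. Make the box so small that coordinates that differ at $u$ stay a fixed distance apart.

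Inside this box, for small $v$, the event $\delta\le v$ requires two coordinates that agree at $u$ to lie within $v$ of each other. The event $\Delta\le v$ requires three. At most one of these coordinates has $u_i=z_i$. Integrating first over the others bounds the probabilities of the two events within the box by $Cve^{-N(I_*-\varepsilon)}$ and $Cv^2e^{-N(I_*-\varepsilon)}$.

Finitely many boxes cover $\{\delta\le v_0\}$ for some $v_0>0$. So (18) applies with $\Lambda=C_\varepsilon e^{-N(I_*-\varepsilon)}$, and this gives the bound on $E_xH_k$.

The bound on $J$ follows from (17), with $a\supset D$ and $N\le2^k<2N$. □

The next lemma shows that one more observation is worth very little on an arm that has been excluded from the $m-1$ best more firmly than another has. Komiyama (2022) studies a related quantity for Bayes optimal best arm identification.

**LEMMA 4.7.** *If $j\ge m$ and $I_j>I_*$, then $p_j(x)$ and $d(x,e_j)$ are negligible.*

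PROOF. By lower semicontinuity there is an $\eta>0$ such that

$$\Theta=\{\theta:\theta_j\ge\min\nolimits_{i\in D}\theta_i-\eta\}$$

has negligible probability. Since $p_j(x)\le P_x(\Theta)$, the first assertion follows.

For the second we construct a policy from $x$ whose neglect exceeds $EJ(x+e_j)$ negligibly. Draw an independent copy $\theta_j'$ from the posterior of $\theta_j$, and let $\theta'$ be $\theta$ with $\theta_j$ replaced by $\theta_j'$. Follow a deterministic stationary least neglect rule from $x+e_j$, simulating from $\theta_j'$ the initial observation and all later observations on arm $j$. Write $y_t$ for the simulated state and $a_t$ for the action. Together with $\theta'$ these have the law of a genuine run of the rule. Hence

$$E\sum_t\omega(\theta',a_t)=EJ(x+e_j).$$

We claim that for every action $a$,

$$\omega(\theta,a)\le\omega(\theta',a)+n\big[\mathbf 1(\theta\in\Theta)+\mathbf 1(\theta'\in\Theta)+\mathbf 1(\Gamma(\theta')\ge\eta,\ D\not\subset a)\big]. \tag{23}$$

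Suppose that $\theta,\theta'\notin\Theta$ and $\omega(\theta,a)>\omega(\theta',a)$. Arm $j$ contributes to neither neglect, so $\mu(\theta)<\mu(\theta')$. This forces $j$ to be among the $m$ best arms for $\theta'$, and these must then be $D\cup\{j\}$. It follows that $\Gamma(\theta')\ge\eta$ and $\Gamma(\theta)>0$. As $\omega(\theta,a)>0$, we get $D\not\subset a$. This proves (23).

We now show that the last event in (23), with $a=a_t$, has negligible probability uniformly in $t$. Choose $\eta_1\in(0,\eta/2)$ so small that

$$\inf\{I(\theta):\Gamma(\theta)\le2\eta_1\}>I_*-\eta^2/32.$$

All counts of $y_t$ are at least $N$. If $N$ is large and $\Gamma(\hat\theta(y_t))\ge\eta_1$, then (5) gives $p_i(y_t)>\omega(y_t,D)$ for every $i\in D$. In that case $D\subset a_t$ by Lemma 4.4(ii). So on the event $D\not\subset a_t$ we have $\Gamma(\hat\theta(y_t))<\eta_1$, and (5) gives

$$P_{y_t}(\Gamma\ge\eta)\le C_\eta e^{-N\eta^2/16},\qquad P_{y_t}(\Gamma\le2\eta_1)\ge\tfrac12.$$

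Taking expectations,

$$P(\Gamma(\theta')\ge\eta,\ D\not\subset a_t)\le2C_\eta e^{-N\eta^2/16}P_x(\Gamma\le2\eta_1),$$

which is negligible.

We may therefore choose $\kappa>0$ so small that, with $T=\lceil e^{\kappa N}\rceil$,

$$E\sum_{t<T}\omega(\theta,a_t)\le EJ(x+e_j)+\text{a negligible term}.$$

Since $EJ(x+e_j)\le J(x)$, Lemma 4.6 shows that some non-random $t_0<T$ satisfies

$$E\omega(\theta,a_{t_0})\le e^{-N(I_*+\kappa)+o(N)}.$$

At stage $T$ abandon the simulation. Use instead the policy of Lemma 4.1, with $a=a_{t_0}$ and with $16^k$ within a factor 16 of $e^{\kappa N/2}$. By (17) and Lemma 4.6, the further expected neglect is negligible. Thus $J(x)-EJ(x+e_j)$ is negligible. □

Now label the arms so that $\theta_1>\dots>\theta_n$, and for $j\ge m$ define

$$G_j(w)=\min_u\,[\mathrm{kl}(\theta_{m-1},u)+w\,\mathrm{kl}(\theta_j,u)].$$

The minimum is attained at $u=(\theta_{m-1}+w\theta_j)/(1+w)$. Each $G_j$ is continuous and strictly increasing, with $G_j(0)=0$. So there are unique positive numbers $w_m,\dots,w_n$ such that

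$$\sum_{j\ge m}w_j=1,\qquad G_m(w_m)=\dots=G_n(w_n). \tag{24}$$

**THEOREM 4.8.** *Suppose that $2\le m<n$ and (1) holds. With probability one, a least neglect rule pulls the $m-1$ best arms at all but finitely many stages, and*

$$N_j(t)/t\to w_j,\qquad j=m,\dots,n.$$

PROOF. The total neglect is almost surely finite, which gives the first assertion. By Lemma 4.2 every count tends to infinity, so $\hat\theta\to\theta$ almost surely. Fix a path with these properties. Since $\sum_{j\ge m}N_j(t)/t\to1$, it is enough to prove that $\limsup N_j(t)/t\le w_j$ for each $j\ge m$.

Suppose this fails for $j$. There is then a sequence of stages at which the action is $D\cup\{j\}$ and along which $N_l(t)/t\to v_l$ for all $l$, with $v_j>w_j$. We may assume that the ratios $N_l/N$ also converge. Lemmas 4.6 and 4.7 then apply with $z=\theta$.

Some $l\ge m$ has $v_l<w_l$. If all the limits $v_i$ are positive, then $I_j/I_l=G_j(v_j)/G_l(v_l)>1$. If one of them is zero, then $\sigma_1=\sigma_j=\infty$ and $I_j=\infty$. In either case $I_j>I_*$.

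The possible values of $x+D$ have the same limits $z$ and $\sigma_i$ as $x$, so Lemma 4.7 applies to them too. By Lemma 4.4(i), $p_i(x)$ is negligible for every $i\notin D$. Hence so is $\omega(x,D)$, contrary to Lemma 4.6. □

**REMARK 4.9.** The long run average reward of a least neglect rule is

$$\theta_1+\dots+\theta_{m-1}+\sum_{j\ge m}w_j\theta_j,$$

which is almost surely less than $\theta_1+\dots+\theta_m$. The failure of average reward optimality that Kelly found for $m=1$ thus persists, but it is confined to one of the $m$ pulls. For $m=2$, the proportions (24) are those that Russo (2020) found optimal for identifying the best arm when half of the observations are made on it.

**REMARK 4.10.** We have no closed form for $J$. At a state where $A_1(x,\cdot)$ has several zeros, Theorem 4.3 does not decide which of them are optimal for $\beta$ near one. We therefore do not claim that the limit rule is unique; Theorem 4.8 holds for every limit. When $m=1$ the neglect (2) is identically zero, so the criterion ranks all policies equally and Kelly's finer analysis of the index is needed to select one.
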